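# Occam's Razor in Learning with Episodic Hypothesis Testing: Equilibrium Selection at Every Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wu (2025) showed that players who test their beliefs, and explore more often when their utility is low, select the approximate Nash equilibria that are best for the worst-off player. Their result fixes the accuracy of play and lets exploration vanish. We ask what is selected when accuracy, exploration and time go to their limits together. We determine the expected share of time in every state over every horizon, up to constants independent of the horizon and of the accuracy and exploration parameters. In almost every finite game without dominant actions, the selected equilibria maximize the minimum transformed utility, truncated by the horizon, *minus the number of free mixing probabilities*. Learning therefore starts at an equilibrium of smallest support and moves to fairer, more complex ones at explicit time scales. A simple uncoupled change to the resampling rule removes the penalty. Max-min selection then takes barely longer than settling on any equilibrium.

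## 1 Introduction

A learning rule can select an equilibrium only if the players first find it and then stay there. Stochastic stability analysis (Young, 1993) compares equilibria through the exponents of a vanishing noise and treats everything else as a constant. For rules that learn mixed equilibria, these constants diverge as play becomes more accurate. This paper shows that they contain a selection principle of their own.

Foster and Young (2003) proved that testing and resampling beliefs leads to approximate equilibrium play in general games. Regret testing is a payoff-based counterpart (Foster and Young, 2006; Germano and Lugosi, 2007). Payoff-dependent experimentation adds selection: Pradelski and Young (2012) obtain welfare-maximizing pure equilibria, and Jindani (2022) obtains efficient equilibria of two-player repeated games. Yang and Wu (2025) combine episodic testing with utility-sensitive exploration and obtain max-min selection in finite games. Wang and Wu (2026) extend this to Markov games with noisy monitoring. Other dynamics favor pure or strict equilibria because mixed ones are less stable (Block, Fudenberg and Levine, 2019; Giannou, Vlatakis-Gkaragkounis and Mertikopoulos, 2021).

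Both max-min theorems let the exploration parameter $\xi$ vanish while the logit temperature $\sigma$, the test tolerance $\tau$ and the belief grid stay fixed. Both concern an infinite horizon. Exact equilibrium play, however, requires $\sigma,\tau\to0$, and the order of limits can matter for stochastic stability (Sandholm, 2010). We ask which equilibrium the Yang–Wu dynamics play when all these parameters are small and the horizon is $t$ epochs.

Theorem 1 gives a two-sided estimate of the time spent in each state, in every game without dominant actions. Theorem 2 evaluates it for generic games. Let $w(\pi)$ be the minimum transformed utility at an equilibrium $\pi$, and let $k(\pi)=\sum_i(|\operatorname{supp}\pi_i|-1)$. When beliefs are resampled roughly uniformly, the time spent at $\pi$ is proportional, up to constants, to

$$
\sigma^{k(\pi)}\min\{t,\ \xi^{-w(\pi)}\}.
$$

At an infinite horizon the dynamics thus maximize $w(\pi)\log(1/\xi)-k(\pi)\log(1/\sigma)$, which has the form of Schwarz's (1978) criterion for model selection. Max-min selection is one extreme of this rule. The other is selection of the smallest support, which ranks mixed equilibria against each other even when no pure equilibrium exists. To our knowledge, neither this criterion nor the sharp convergence times were previously known.

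The penalty comes from the difficulty of finding an equilibrium. Near a strict equilibrium, any belief within $\tau$ of the truth produces the right strategy. Near a mixed equilibrium, the logit response has slope of order $1/\sigma$ in $k(\pi)$ directions, and in these directions beliefs must be accurate to within $\sigma\tau$. Theorem 3 shows that players can cancel this effect by sampling more often the beliefs that leave them nearly indifferent. Proposition 2 shows that, for completely mixed equilibria, they must consult their payoffs to do so.

Several ideas are borrowed. A volume penalty of this kind is the Occam factor of Bayesian statistics (MacKay, 1992), and Jin (2026) uses one to select among a single Bayesian agent's explanations. Germano and Lugosi (2007) use genericity to bound the volume of approximate equilibria. We view equilibria as traps in the sense of Bouchaud (1992). Our proofs use Nummelin's (1978) splitting and a truncated-mean renewal argument in the spirit of Erickson (1973).

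## 2 Model and Preliminaries

### 2.1 The Static Game and Beliefs

The game $G$ has a set $I$ of $n\ge2$ players. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$, mixed strategies $\Delta_i$, and expected utility $U_i$. Her belief $b_i=(b_{ij})_{j\ne i}$ lies in $\mathcal X_i=\prod_{j\ne i}\Delta_j$. The grid $\mathcal B_i\subset\mathcal X_i$ consists of the beliefs whose coordinates are multiples of $1/M$. Put $\mathcal X=\prod_i\mathcal X_i$, $\mathcal B=\prod_i\mathcal B_i$, and

$$
K_i=|A_i|-1,\qquad K=\sum_iK_i,\qquad d=\dim\mathcal X=(n-1)K.
$$

Player $i$ uses the logit response $\mathrm{Br}_i(a\mid b_i)\propto e^{U_i(a,b_i)/\sigma}$. We write $\mathrm{Br}(b)$ for the resulting strategy profile. Since beliefs determine strategies, we call $b\in\mathcal B$ the *state*.

**Definition 1 (Consistency).** Player $i$ is *consistent* at $b$ if $\|b_i-\mathrm{Br}_{-i}(b)\|_2\le\tau$, where both arguments are viewed as product distributions on $A_{-i}$. The set of states at which all players are consistent is $\mathcal Z^\dagger$.

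Let $|\cdot|$ denote the maximum norm and put $L=\prod_i|A_i|$. For $b_i,b_i'\in\mathcal X_i$,

$$
L^{-1}|b_i-b_i'|\le\|b_i-b_i'\|_2\le L|b_i-b_i'|.
$$

For a strategy profile $p$, let $\iota(p)\in\mathcal X$ be the correct beliefs, $\iota(p)_{ij}=p_j$. The belief error is $F(b)=b-\iota(\mathrm{Br}(b))$. For $b\in\mathcal B$ we have

$$
|F(b)|\le\tau/L\ \Longrightarrow\ b\in\mathcal Z^\dagger\ \Longrightarrow\ |F(b)|\le L\tau. \tag{1}
$$

A logit response loses at most $\sigma\log|A_i|$ against the belief it responds to. Play at a consistent state is therefore an $O(\sigma+\tau)$-Nash equilibrium.

### 2.2 Regular Equilibria

Let $\pi$ be a Nash equilibrium with supports $S_i$, and fix $a_i^\circ\in S_i$. Define

$$
g_i(b_i)=\big(U_i(a,b_i)-U_i(a_i^\circ,b_i)\big)_{a\in S_i\setminus\{a_i^\circ\}},\qquad g(b)=(g_i(b_i))_{i\in I}.
$$

The *complexity* of $\pi$ is $k(\pi)=\sum_i(|S_i|-1)$, the number of coordinates of $g$.

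**Definition 2 (Regularity).** The equilibrium $\pi$ is *regular* if every action outside $S_i$ is strictly suboptimal for each $i$, and the derivative of $g\circ\iota$ along the face $\prod_i\Delta(S_i)$ is invertible at $\pi$. A game is *regular* if it has finitely many equilibria and all are regular.

Lebesgue-almost every payoff array defines a regular game (Harsanyi, 1973; see also van Damme, 1991, Chapter 2).

## 3 Learning Dynamics and Equilibrium Selection

### 3.1 Learning Dynamics

We use the dynamics of Yang and Wu (2025). During an epoch, the players repeatedly play $\mathrm{Br}(b)$. At its end, each player $i$ proceeds as follows, using independent private randomization.

1. With probability $\gamma_i\in(0,1)$, she tests whether she is consistent. Otherwise she keeps her belief.
2. If the test rejects, she draws a new belief from $\psi_i(\cdot\mid b_i)$.
3. If the test does not reject, she makes such a draw with probability $\xi^{f_i(U_i(\mathrm{Br}_i(b_i),b_i))}$.

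The transformations $f_i$ are positive, nondecreasing and Lipschitz on the range of payoffs. Both error probabilities of each test are at most $\xi^{\bar u}$, where $\bar u\ge\max_i\max f_i$. Since $\mathcal B$ is finite, Hoeffding's inequality provides such tests when epochs are long enough. We measure time in epochs. For a state $b$ and an equilibrium $\pi$, put

$$
w(b)=\min_i f_i\big(U_i(\mathrm{Br}_i(b_i),b_i)\big),\qquad w(\pi)=\min_i f_i(U_i(\pi)).
$$

**Assumption 1.** No player has an action that is a best response to every action profile of her opponents.

This replaces the richness assumption of Yang and Wu. It ensures that a player who explores can disturb the others.

**Assumption 2.** For a constant $\lambda\in(0,1)$, each player has a *prior* $\nu_i$ on $\mathcal B_i$ such that

$$
\nu_i(b_i')\ge\frac{\lambda}{|\mathcal B_i|},\qquad \lambda\nu_i(b_i')\le\psi_i(b_i'\mid b_i)\le\frac{\nu_i(b_i')}{\lambda}\qquad\text{for all }b_i,b_i'.
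$$

The initial state is drawn from $\nu=\prod_i\nu_i$.

On a fixed grid, every full-support resampling rule satisfies these inequalities with uniform priors. The assumption is that $\lambda$ stays fixed as the parameters change.

Throughout, $c$ and $C$ are positive constants that depend only on $G$, $(f_i)$, $(\gamma_i)$ and $\lambda$. They may change from line to line. We write $X\asymp Y$ when $cY\le X\le CY$.

**Assumption 3.** The numbers $\sigma$, $\tau$, $\xi$ and $1/(M\sigma\tau)$ are at most a sufficiently small constant $c_0$.

The grid condition has the same form as that of Yang and Wu. We impose no relation among $\sigma$, $\tau$ and $\xi$.

### 3.2 Occupation at Every Horizon

We first bound the prior mass of the consistent states. The proof is in Appendix A.

**Proposition 1.** Under Assumptions 2 and 3, $\nu(\mathcal Z^\dagger)\ge c\,\tau^d\sigma^K$.

Let $\mu_t(b)$ be the expected fraction of the first $t$ epochs spent in state $b$. The chain is finite and irreducible, so $\mu_t$ converges to its stationary distribution $\mu_\infty$. Define

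$$
D_t(b)=\begin{cases}\min\{t,\xi^{-w(b)}\},&b\in\mathcal Z^\dagger,\\ 1,&b\notin\mathcal Z^\dagger.\end{cases}
$$

**Theorem 1.** Suppose Assumptions 1–3 hold.

(i) For every state $b$ and every $t\in\{1,2,\dots,\infty\}$,

$$
\mu_t(b)\asymp\frac{\nu(b)D_t(b)}{\sum_{b'\in\mathcal B}\nu(b')D_t(b')}.
$$

(ii) The expected number of epochs up to and including the first consistent one is $\asymp1/\nu(\mathcal Z^\dagger)$. The first consistent state equals $b\in\mathcal Z^\dagger$ with probability $\asymp\nu(b)/\nu(\mathcal Z^\dagger)$.

Taking $t=\infty$ and then $\xi\to0$ recovers the max-min characterization of Yang and Wu. The constants in Theorem 1 do not depend on $\sigma,\tau,M,\xi$ or $t$, so other limits can be taken as well. For example, Proposition 1 shows that a consistent state is reached in $O(\tau^{-d}\sigma^{-K})$ expected epochs, with no genericity assumption.

### 3.3 Characterization of the Selected Equilibria

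In a regular game, assign each consistent state $b$ to an equilibrium $\pi$ that minimizes $|b-\iota(\pi)|$. Let $\mathcal Z(\pi)$ be the set of states assigned to $\pi$.

**Theorem 2.** Suppose Assumptions 1–3 hold, the game is regular, and the priors are uniform. For every equilibrium $\pi$, play on $\mathcal Z(\pi)$ is within $C(\sigma+\tau)$ of $\pi$, and

$$
\nu(\mathcal Z(\pi))\asymp\tau^d\sigma^{k(\pi)}. \tag{2}
$$

If also $(\sigma+\tau)\log(1/\xi)\le1$, then for all $t\in\{1,2,\dots,\infty\}$,

$$
\mu_t(\mathcal Z(\pi))\asymp\frac{W_t(\pi)}{1+\sum_{\pi'}W_t(\pi')},\qquad
\mu_t(\mathcal B\setminus\mathcal Z^\dagger)\asymp\frac1{1+\sum_{\pi'}W_t(\pi')}, \tag{3}
$$

where the sums run over all equilibria and

$$
W_t(\pi)=\tau^d\sigma^{k(\pi)}\min\{t,\xi^{-w(\pi)}\}.
$$

To read off a selection rule, let $\sigma\to0$ with

$$
\tau=\sigma^\theta,\qquad \xi=\sigma^\beta,\qquad t=\lceil\sigma^{-s}\rceil,
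$$

where $\theta,\beta>0$ and $s\in(0,\infty]$. The largest $\sigma$ and $\tau$ that Yang and Wu allow for a given accuracy correspond to $\theta=2$. Call $\pi$ *selected* if $\liminf\mu_t(\mathcal Z(\pi))>0$, and define its score by

$$
V_s(\pi)=\min\{s,\beta w(\pi)\}-k(\pi).
$$

**Corollary 1.** Under the hypotheses of Theorem 2:

(i) If $\max V_s>\theta d$, the selected equilibria are exactly the maximizers of $V_s$, and their total share of time tends to one.

(ii) If $\max V_s<\theta d$, the share of time in consistent states tends to zero.

(iii) Let $k_{\min}$ be the smallest complexity of an equilibrium. The first consistent state is reached in $\asymp\tau^{-d}\sigma^{-k_{\min}}$ expected epochs. With probability $1-O(\sigma)$, it belongs to an equilibrium of complexity $k_{\min}$.

(iv) If $\pi$ uniquely maximizes $V_s$ and $\pi'\ne\pi$ maximizes $V_{s'}$ for some $s'>s$, then $w(\pi')>w(\pi)$ and $k(\pi')>k(\pi)$.

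*Proof.* We have $W_t(\pi)\asymp\sigma^{\theta d-V_s(\pi)}$, so (3) gives (i) and (ii). Part (iii) follows from (2) and Theorem 1(ii).

For (iv), put $\phi(r)=\min\{r,\beta w(\pi')\}-\min\{r,\beta w(\pi)\}$. Then

$$
\phi(s)<k(\pi')-k(\pi)\le\phi(s').
$$

The function $\phi$ can increase only if $w(\pi')>w(\pi)$. In that case $\phi\ge0$, so $k(\pi')>k(\pi)$. ∎

Consider case (i) with $s=\infty$. For large $\beta$, the dynamics select the simplest of the max-min equilibria. If $\beta w$ varies by less than one across equilibria, the priorities are reversed, and they select the max-min equilibria among the simplest ones. In particular, constant exploration selects exactly the equilibria of smallest support. Stochastic stability at fixed $\sigma$ does not detect this, because constant exploration makes every consistent state stochastically stable.

**Example 1 (Fairness arrives late).** Consider the game of Chicken:

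| | Dove | Hawk |
|---|---|---|
| **Dove** | 6, 6 | 4, 7 |
| **Hawk** | 7, 4 | 3, 3 |

Let $f_i(u)=u$ and $\theta=2$, so that $\theta d=4$. The two pure equilibria have $w=4$ and $k=0$. The mixed equilibrium $(\frac12,\frac12)$ has $w=5$ and $k=2$, so it is the max-min equilibrium.

At an infinite horizon, the process is mostly inconsistent for $\beta<1$. It selects the pure equilibria for $1<\beta<2$ and the mixed one for $\beta>2$.

For $\beta=3$, the players settle on a pure equilibrium after about $\sigma^{-4}$ epochs. Pure equilibria continue to dominate until about $\sigma^{-14}$ epochs. No choice of $\beta$ selects the mixed equilibrium at a horizon $s<10$, since matching the pure score requires $\beta\ge2$ and $s\ge4\beta+2$.

### 3.4 Removing the Complexity Penalty

Suppose that each player resamples from the *tilted prior*

$$
\psi_i(b_i'\mid b_i)=\nu_i(b_i')\ \propto\ \prod_{a\in A_i}\big(\sigma+\mathrm{Br}_i(a\mid b_i')\big). \tag{4}
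$$

This rule uses only her own payoffs. It gives a factor of order $1/\sigma$ for each additional action that the belief would lead her to play with substantial probability.

Call a game *transversal* if the following holds for every $i$ and every $S\subseteq A_i$ with $|S|\ge2$: the $|S|-1$ payoff differences relative to a fixed action of $S$ have linearly independent gradients at each belief in $\mathcal X_i$ where they all vanish. Almost every game is transversal (Appendix B).

**Theorem 3.** Suppose the game is regular and transversal, and Assumptions 1 and 3 hold. The tilted priors satisfy Assumption 2 with a constant $\lambda$. The conclusions of Theorem 2 then hold with $\sigma^{k(\pi)}$ replaced by $1$. In particular, if $s\ge\beta\max_\pi w(\pi)>\theta d$, the selected equilibria are exactly the max-min equilibria.

For payoffs in $[0,1]$, take $f_i(u)=1+\delta u$, $\beta>\theta d$ and $s=\beta(1+\delta)$, with $\delta>0$. These choices require no knowledge of the equilibria. They achieve max-min selection within $\tau^{-d-\eta}$ epochs, for any prescribed $\eta>0$. By comparison, reaching the first consistent state takes $\asymp\tau^{-d}$ epochs. In Example 1, the tilt lowers the required horizon exponent from $10$ to any number above $4$.

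The next result, proved in Appendix C, shows that the penalty on completely mixed equilibria is not special to uniform priors. It applies to every prior chosen without knowledge of the payoffs. For $v\in\mathbb R^K$, let $G^v$ be obtained by adding $v_i(a_i)$ to player $i$'s payoff whenever she plays $a_i$, with $v_i(a_i^\circ)=0$.

**Proposition 2.** Let $\pi$ be a regular, completely mixed equilibrium of $G$. There are a neighborhood $N$ of $\iota(\pi)$ and $r>0$ such that the following holds for all small $\sigma$ and $\tau$. Fix any product distribution $\nu$ on $\mathcal B$, and draw $v$ uniformly from $[-r,r]^K$. For every $y\ge1$, with probability at least $1-Cy^{-1/n}$, the consistent states of $G^v$ in $N$ have $\nu$-mass at most $y\,\tau^d\sigma^K$.

## 4 Proof of Theorems 1 and 2

The proof has three steps. We first show that the process restarts from the prior after a few revisions, however small the parameters are. We then convert the number of visits between restarts into time shares. Finally, we count the consistent states near a regular equilibrium.

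We will use two facts about the grid.

**Lemma 1.** Suppose Assumption 3 holds.

(i) If $|F|\le\tau/(2L)$ on a measurable set $E\subseteq\mathcal X$, then the consistent states within $1/M$ of $E$ form a fraction at least $c\operatorname{vol}(E)$ of $\mathcal B$.

(ii) Let $\phi$ map a subset of $\mathcal X$ into $\mathbb R^d$, with $|\phi(b)-\phi(b')|\ge c|b-b'|$. If $Q$ is a box with all sides at least $1/M$, then the fraction of $\mathcal B$ in $\phi^{-1}(Q)$ is at most $C\operatorname{vol}(Q)$. The same holds for $\mathcal B_i$ and maps into $\mathbb R^{K-K_i}$.

*Proof.* We have $|\mathcal B|\asymp M^d$, and every point of $\mathcal X$ is within $1/M$ of the grid. Hence at least $cM^d\operatorname{vol}(E)$ grid points lie within $1/M$ of $E$. The map $F$ is $C/\sigma$-Lipschitz, so at these points

$$
|F|\le\frac{\tau}{2L}+\frac{C}{\sigma M}\le\frac\tau L.
$$

They are consistent by (1). For (ii), the images of distinct grid points are at least $c/M$ apart, so at most $CM^d\operatorname{vol}(Q)$ of them fit in $Q$. ∎

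### 4.1 Restarts

Let $R$ be the set of players who resample in a given epoch, including any who redraw their current belief. Call the epoch a *jump* if $R\neq\emptyset$. Let $X_0$ be the initial state and $X_m$ the state after the $m$-th jump.

By Assumption 2, $\psi_i(\cdot\mid b_i)$ is a mixture that gives weight $\lambda$ to $\nu_i$. Call a draw *fresh* if it comes from this component. A jump is a *restart* if $R=I$ and all draws are fresh. The state after a restart has law $\nu$ and is independent of the past.

Since $n\xi^{\bar u}\le1/2$, a union bound over test errors gives, at every state,

$$
\Pr(R\text{ contains all inconsistent players})\ge\kappa:=\tfrac12\prod_i\gamma_i. \tag{5}
$$

At an inconsistent state, (5) remains true conditional on $R\ne\emptyset$.

**Lemma 2.** From every state, one of the next three jumps is a restart with probability at least a constant $\delta_0\in(0,1)$.

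*Proof.* We first find, for each player, two large sets of beliefs that produce different strategies. Call two actions of $i$ *duplicates* if they give her the same payoff against every $a_{-i}$. The payoff difference between non-duplicates is a nonzero multilinear function, so it vanishes only on a null set. Thus, at some belief, the best responses form a single class $S$ of duplicates. By Assumption 1, at some other belief the actions of $S$ are not best responses.

For small $\sigma$, the logit mass of $S$ is at least $3/4$ on a fixed neighborhood of the first belief, and at most $1/4$ on a fixed neighborhood of the second. Let $B_i^0$ and $B_i^1$ be the grid points in these neighborhoods. Each has uniform probability at least a constant $\eta_0>0$, and

$$
|\mathrm{Br}_i(b_i)-\mathrm{Br}_i(b_i')|\ge\frac1{2|A_i|}>2L\tau\qquad(b_i\in B_i^0,\ b_i'\in B_i^1). \tag{6}
$$

Now condition on $R$, and fix $i\in R$ and $\ell\in\{0,1\}$. Let $E(i,\ell)$ be the event that $i$ draws from $B_i^\ell$ and every member of $R$ is inconsistent after the jump.

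Suppose first that the draws are uniform. The strategies faced by $j\in R$ do not depend on her own draw. By Lemma 1(ii), she is therefore consistent after the jump with probability at most $C\tau$. So $E(i,\ell)$ has probability at least $\eta_0-nC\tau\ge\eta_0/2$. The actual draws satisfy $\psi_j\ge\lambda^2/|\mathcal B_j|$, and hence

$$
\Pr(E(i,\ell)\mid R)\ge\lambda^{2n}\eta_0/2.
$$

Consider the following sequence.

1. At the first jump, $E(i,0)$ occurs, where $i$ is the first member of $R$.
2. At the second jump, all inconsistent players resample, including $i$, and $E(i,1)$ occurs.
3. At the third jump, all players resample and all draws are fresh.

A player $j$ who does not resample at the second jump was consistent before it. Her belief about $i$ was within $L\tau$ of $i$'s strategy. By (6), she is inconsistent after that jump. Those who do resample are inconsistent by the definition of $E(i,1)$. Thus (5) applies to all of $I$ at the third jump. The sequence has probability at least $(\lambda^{2n}\eta_0/2)^2\kappa^2\lambda^n$. ∎

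Let $\Theta\ge1$ be the index of the first restart. The states $X_0,\dots,X_{\Theta-1}$ form the first *cycle*. Successive cycles, together with their durations, are independent and identically distributed.

**Lemma 3.** The expected number $V(b)$ of indices $m<\Theta$ with $X_m=b$ satisfies $\nu(b)\le V(b)\le C\nu(b)$.

*Proof.* The lower bound comes from $m=0$.

If $X_m=b$, then each player $i$ drew $b_i$ at some jump $m_i\in\{0,\dots,m\}$, where jump $0$ denotes the initial draw. Fix $(m_i)_{i\in I}$. Conditional on the past, the draws prescribed at any one of these jumps have probability at most the product of the corresponding factors $\nu_i(b_i)/\lambda$.

Form $\lfloor m/3\rfloor$ disjoint blocks of three consecutive jumps among $1,\dots,m$. At most $n$ blocks contain an index $m_i$. By Lemma 2, each other block has no restart with conditional probability at most $1-\delta_0$. Multiplying these conditional bounds in time order and summing over $(m_i)$ gives

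$$
\Pr(X_m=b,\ \Theta>m)\le(m+1)^n\lambda^{-n}(1-\delta_0)^{\lfloor m/3\rfloor-n}\,\nu(b).
$$

The coefficients of $\nu(b)$ are summable over $m$. ∎

### 4.2 From Visits to Time Shares

Conditional on the sequence of jumps and their outcomes, the number of epochs spent at $X_m$ is geometric. Its mean is $h(X_m)$, where $h(b)=1/\Pr(R\ne\emptyset\mid b)$.

At an inconsistent state, (5) gives $1\le h(b)\le1/\kappa$. At a consistent state,

$$
\big(\min_i\gamma_i\big)\xi^{w(b)}\le\Pr(R\ne\emptyset\mid b)\le n\big(\xi^{\bar u}+\xi^{w(b)}\big)\le2n\,\xi^{w(b)}.
$$

Thus $\min\{t,h(b)\}\asymp D_t(b)$ at every state. A geometric variable $Y$ with mean $h$ also satisfies

$$
(1-e^{-1})\min\{t,h\}\le\mathbb E\min\{Y,t\}=h\big(1-(1-1/h)^t\big)\le\min\{t,h\}. \tag{7}
$$

*Proof of Theorem 1.* For (i), let $t$ be finite. Let $a_t(b)$ be the expected number of epochs spent at $b$ that lie both in the first cycle and among the first $t$ epochs. For a lower bound, count only the stay at $X_0$. For an upper bound, truncate each stay in the cycle at $t$. Lemma 3 and (7) give

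$$
a_t(b)\asymp\nu(b)D_t(b). \tag{8}
$$

Number the epochs from $0$. Let $\rho_r$ be the probability that a cycle begins at epoch $r$, and put $N_t=\sum_{r<t}\rho_r$. Decomposing by the start of the current cycle gives

$$
t\mu_t(b)=\sum_{r<t}\rho_r\,a_{t-r}(b).
$$

With $t'=\lceil t/2\rceil$, it follows that

$$
N_{t'}a_{t'}(b)\le t\mu_t(b)\le N_ta_t(b).
$$

Applying the renewal property at the first cycle start in $[t',2t')$ shows that $N_t\le N_{2t'}\le2N_{t'}$. Also $D_t\le2D_{t'}$. Together with (8), this yields

$$
t\mu_t(b)\asymp N_t\,\nu(b)D_t(b).
$$

Dividing by the sum over $b$ proves (i) for finite $t$. The constants do not depend on $t$, so we may let $t\to\infty$.

For (ii), let $q(b)$ be the probability that a cycle visits $\mathcal Z^\dagger$ and that its first consistent state is $b$. Then $\nu(b)\le q(b)\le V(b)\le C\nu(b)$. Put $q=\sum_{b\in\mathcal Z^\dagger}q(b)$, so that $q\asymp\nu(\mathcal Z^\dagger)>0$.

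By independence of the cycles, the first consistent state has law $q(b)/q$. The number of cycles needed is geometric with mean $1/q$, which bounds the expected number of epochs from below. Each cycle spends an expected time at most $\sum_bV(b)/\kappa\le C$ in inconsistent states. Wald's identity gives the upper bound $1+C/q$. ∎

### 4.3 Counting the Consistent States

**Lemma 4.** Let $\pi$ be a regular equilibrium, and let $N$ be a sufficiently small fixed open ball around $\iota(\pi)$. Under Assumption 3, the consistent states in $N$ form a fraction $\asymp\tau^d\sigma^{k(\pi)}$ of $\mathcal B$. They all lie within $C(\sigma+\tau)$ of $\iota(\pi)$.

*Proof.* Write $k=k(\pi)$ and $b^*=\iota(\pi)$. We work in the affine hull of $\mathcal X$, to which payoffs extend multilinearly. Take $N$ small enough that $b_{ij}(a)$ is bounded away from zero on $N$ for all $a\in S_j$.

*Coordinates.* For each player $j$, choose an observer $o(j)\ne j$, and put $p(b)=(b_{o(j)j})_{j\in I}$. The following three lists together form affine coordinates:

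- $x(b)$ lists $b_{o(j)j}(a)$ for $a\in S_j\setminus\{a_j^\circ\}$. It has $k$ entries.
- $e(b)$ lists $b_{ij}(a)-b_{o(j)j}(a)$ for the same actions and for $i\notin\{j,o(j)\}$.
- $y(b)$ lists $b_{ij}(a)$ for $a\notin S_j$ and $i\ne j$.

For a strategy profile $q$, let $\Lambda(q)\in\mathbb R^k$ list the log-odds $\log\big(q_j(a)/q_j(a_j^\circ)\big)$ for $a\in S_j\setminus\{a_j^\circ\}$. The logit formula gives $g(b)=\sigma\Lambda(\mathrm{Br}(b))$. Define

$$
\Phi(b)=\Big(g(b)-\sigma\Lambda(p(b)),\ \ e(b),\ \ y(b)-y\big(\iota(\mathrm{Br}(b))\big)\Big).
$$

Its first block is

$$
\Phi^1(b)=\sigma\big[\Lambda(\mathrm{Br}(b))-\Lambda(p(b))\big]. \tag{9}
$$

Actions outside the supports are strictly suboptimal throughout a small ball $N$. Their logit probabilities, and the derivatives of those probabilities, are therefore $O(e^{-c/\sigma})$ on $N$. Hence $\Phi$ converges in $C^1(N)$ to $\Phi_0=(g,e,y)$ as $\sigma\to0$.

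We have $\Phi_0(b^*)=0$. In the coordinates $(x,e,y)$, the derivative of $\Phi_0$ at $b^*$ is block triangular, and it is invertible by regularity. Take $N$ small enough that $D\Phi$ stays close to $D\Phi_0(b^*)$ on $N$ for all small $\sigma$. The inverse function theorem then shows that $\Phi$ is bi-Lipschitz on $N$ and that $\Phi(N)$ contains a fixed ball around $0$. All constants are independent of $\sigma$.

*Upper bound.* Let $b\in N$ be consistent. By (1), $|\mathrm{Br}(b)-p(b)|\le L\tau$, and $\Lambda$ is Lipschitz near $\pi$. Using (9) for the first block and (1) for the others, we obtain

$$
\Phi(b)\in[-C\sigma\tau,C\sigma\tau]^k\times[-C\tau,C\tau]^{d-k}.
$$

Lemma 1(ii) bounds the fraction of such states by $C\sigma^k\tau^d$. Since $|\Phi(b^*)|\le C\sigma$, we also obtain $|b-b^*|\le C(\sigma+\tau)$.

*Lower bound.* For a small constant $\zeta>0$, let

$$
E=\big\{b\in N:\ \Phi(b)\in[0,\zeta\sigma\tau]^k\times[0,\zeta\tau]^{d-k}\big\}.
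$$

The box lies in $\Phi(N)$, so $\operatorname{vol}(E)\ge c\,\zeta^d\sigma^k\tau^d$. On $E$, the last block of $\Phi$ is nonnegative, so all off-support coordinates are positive. Thus $E\subseteq\mathcal X$.

A strategy is a Lipschitz function of its log-odds and its off-support probabilities. Indeed, setting $\Lambda_{j,a_j^\circ}=0$, we have

$$
q_j(a)=\Big(1-\sum_{a'\notin S_j}q_j(a')\Big)\frac{e^{\Lambda_{j,a}}}{\sum_{a'\in S_j}e^{\Lambda_{j,a'}}}\qquad(a\in S_j).
$$

By (9) and the bound on the last block, $|\mathrm{Br}(b)-p(b)|\le C\zeta\tau$ on $E$. The bounds on the last two blocks also give $|b-\iota(p(b))|\le C\zeta\tau$. Fix $\zeta$ so that $|F|\le\tau/(2L)$ on $E$.

The set $E$ lies within $C(\sigma+\tau)$ of $b^*$, so all points within $1/M$ of $E$ lie in $N$. Lemma 1(i) gives the lower bound. ∎

*Proof of Theorem 2.* Choose small disjoint balls as in Lemma 4, one for each equilibrium. If $c_0$ is small enough, they contain every consistent state. Otherwise, there would be consistent states outside the balls along a sequence with $\sigma,\tau\to0$. By (1), a subsequence would converge to $\iota(q)$, where $q$ is the limit of the logit responses. The profile $q$ would be a best response to itself, which is a contradiction.

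Lemma 4 and (1) now give (2) and the bound on the distance of play from $\pi$. They also give $|w(b)-w(\pi)|\le C(\sigma+\tau)$ on $\mathcal Z(\pi)$. When $(\sigma+\tau)\log(1/\xi)\le1$, it follows that $\xi^{-w(b)}\asymp\xi^{-w(\pi)}$ on this set. Therefore

$$
\sum_{b\in\mathcal Z(\pi)}\nu(b)D_t(b)\asymp W_t(\pi).
$$

By (2), the inconsistent states have prior mass at least $1/2$. Summing the estimate of Theorem 1(i) proves (3). ∎

## 5 Concluding Remarks

Episodic hypothesis testing weighs each equilibrium by how easy it is to find and by how long it lasts. Exploration determines the second factor and favors the worst-off player. The resampling prior determines the first, and a uniform prior favors small supports. The horizon limits how much the second factor can count. A designer can keep the complexity penalty or remove it with the tilted prior (4).

Our estimates count epochs and do not optimize the number of observations within an epoch. Theorem 1 also covers degenerate games without dominant actions, including normal forms of extensive games. For these it reduces selection to estimating the prior mass of consistent states, and we leave that estimate open.

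## Appendix A: Proof of Proposition 1

Put $\tau'=\tau/(2L)$ and $E=\{b\in\mathcal X:|F(b)|\le\tau'\}$. For each $z\in\mathcal X$, Brouwer's theorem gives $b\in\mathcal X$ with

$$
b=(1-\tau')\,\iota(\mathrm{Br}(b))+\tau'z.
$$

This point lies in $E$, because $F(b)=\tau'\big(z-\iota(\mathrm{Br}(b))\big)$. Hence the map $\Psi(b)=b-(1-\tau')\iota(\mathrm{Br}(b))$ satisfies $\Psi(E)\supseteq\tau'\mathcal X$.

The derivative of $\iota\circ\mathrm{Br}$ has rank at most $K$ and norm at most $C/\sigma$. It has at most $K$ nonzero eigenvalues, so $|\det D\Psi|\le C\sigma^{-K}$. The change-of-variables inequality gives

$$
c\tau^d\le\operatorname{vol}\Psi(E)\le C\sigma^{-K}\operatorname{vol}(E).
$$

Apply Lemma 1(i) and the bound $\nu\ge\lambda^n/|\mathcal B|$. ∎

## Appendix B: Proof of Theorem 3

For $S\subseteq A_i$ with $|S|\ge2$, let $g_S$ list the $|S|-1$ payoff differences relative to a fixed action of $S$. Adding constants to the payoffs of the individual actions translates $g_S$ by an arbitrary vector. By Sard's theorem, zero is a regular value for almost every translation. Fubini's theorem shows that almost every game is transversal.

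The tilted prior is proportional to

$$
J_i(b_i)=\sigma\prod_{a\in A_i}\Big(1+\frac{\mathrm{Br}_i(a\mid b_i)}\sigma\Big)
=\sigma+1+\sum_{|S|\ge2}\sigma^{1-|S|}\prod_{a\in S}\mathrm{Br}_i(a\mid b_i).
$$

In particular, $J_i\ge1$. We claim that its average over $\mathcal B_i$ is at most $C$.

By transversality, the compact zero set of $g_S$ is covered by finitely many open neighborhoods on each of which $g_S$ can be completed to a bi-Lipschitz coordinate system. Outside these neighborhoods, $|g_S|$ is bounded away from zero. By Lemma 1(ii), the fraction of $\mathcal B_i$ on which $|g_S|\le r$ is at most $Cr^{|S|-1}$, for every $r\ge1/M$.

The logit formula gives

$$
\prod_{a\in S}\mathrm{Br}_i(a\mid b_i)\le\min_{a\in S}\mathrm{Br}_i(a\mid b_i)\le e^{-|g_S(b_i)|/\sigma}.
$$

Since $\sigma\ge1/M$, the grid average of this product is at most

$$
\sum_{\ell\ge1}e^{-(\ell-1)}\,C(\ell\sigma)^{|S|-1}\le C\sigma^{|S|-1}.
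$$

This proves the claim. It follows that $\nu_i(b_i)\asymp J_i(b_i)/|\mathcal B_i|$, so Assumption 2 holds with a constant $\lambda$.

On $\mathcal Z(\pi)$, the actions in $S_i$ have logit probability bounded away from zero. All other actions have probability at most $\sigma$. Thus $J_i\asymp\sigma^{1-|S_i|}$ there, and Lemma 4 gives

$$
\nu(\mathcal Z(\pi))\asymp\sigma^{-k(\pi)}\cdot\tau^d\sigma^{k(\pi)}=\tau^d.
$$

The rest of the proof of Theorem 2 is unchanged. The score becomes $\min\{s,\beta w(\pi)\}$, which gives the final assertion. ∎

## Appendix C: Proof of Proposition 2

Use $g$ and $\Lambda$ for the game $G$, with $S_i=A_i$. In $G^v$, the logit response satisfies $\sigma\Lambda(\mathrm{Br}(b))=g(b)+v$. Define

$$
\chi(p)=\sigma\Lambda(p)-g(\iota(p)).
$$

By regularity, for small $\sigma$ the map $\chi$ is uniformly bi-Lipschitz on a fixed small ball $P$ around $\pi$. Its image contains $[-r,r]^K$ for a fixed $r>0$. The random profile $p=\chi^{-1}(v)$ therefore has density at most $C$. Let $N$ be the ball around $\iota(\pi)$ with half the radius of $P$.

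Let $b\in N$ be consistent in $G^v$, and let $q$ be its logit response in that game. Then $q\in P$, and (1) gives

$$
|\chi(q)-\chi(p)|=|g(b)-g(\iota(q))|\le C\tau.
$$

Hence $|q-p|\le C\tau$. Also $g(b)-g(\iota(p))=\sigma[\Lambda(q)-\Lambda(p)]$. Each $b_i$ therefore lies in

$$
E_i(p)=\big\{b_i:\ |b_i-p_{-i}|\le C\tau,\ \ |g_i(b_i)-g_i(p_{-i})|\le C\sigma\tau\big\}.
$$

Regularity implies that the $K_i$ components of $g_i$ have independent gradients at $\pi_{-i}$. If $P$ is small, we can complete them with coordinate functions to a bi-Lipschitz chart on the projection of $P$ to $\mathcal X_i$. In this chart, for fixed $b_i$, the condition $b_i\in E_i(p)$ confines $p_{-i}$ to a box with $K_i$ sides of order $\sigma\tau$ and all other sides of order $\tau$. Consequently,

$$
\mathbb E\,\nu_i(E_i(p))\le C\tau^{K-K_i}\sigma^{K_i}.
$$

By Markov's inequality and a union bound, with probability at least $1-Cy^{-1/n}$ we have $\nu_i(E_i(p))\le y^{1/n}\tau^{K-K_i}\sigma^{K_i}$ for every $i$. Multiplying these bounds gives $y\,\tau^d\sigma^K$. ∎
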